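\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ut}{{\underline{\theta}}}
\newcommand{\ux}{{\underline{x}}}
\newcommand{\uy}{{\underline{y}}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Id}{Id}

\title[One dissipation identity yields the homotopy of gradient flows]{One dissipation
identity yields the homotopy between standard and adapted gradient flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Chen and Mu\~noz Ewald that standard gradient
flow in parameter space can be deformed, without changing its equilibria, into a flow
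that induces constrained Euclidean gradient flow in output space. The rate at which the
deformed flow lowers the cost is a weighted sum of two squares. This identifies the
equilibria in both spaces at once, for every value of the deformation parameter. The
Jacobian may have any rank, and the only property of the pseudoinverse that enters is the
defining equation $GG^{+}G=G$.
\end{abstract}

\maketitle

\section{Introduction}

Training a neural network by gradient flow moves a vector of parameters in $\R^{K}$, and
with it a vector of outputs in $\R^{QN}$. The two motions are linked by the Jacobian $D$
of the outputs, which changes during training and may lose rank. As a result, the outputs
do not in general follow the Euclidean gradient of the cost.

In \cite{chen23}, Chen introduced an adapted flow whose outputs follow that gradient as
closely as the range of $D$ permits, and showed that it has the same equilibria as the
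standard flow. The main theorem of Chen and Mu\~noz Ewald \cite[Section 2.1]{CE24} joins
the two flows by a family of vector fields along which the equilibria stay fixed, both in
parameter space and in output space. Their proof, the only one we know of, determines the
kernels of two families of preconditioning matrices, one for each space. Each family
needs a separate argument at one endpoint, and the computations rest on five quoted
identities for pseudoinverses and a lemma on kernels.

Here we prove the theorem, for the same family of vector fields, by computing the rate at
which the cost decreases (Theorem \ref{thm}). Since the cost depends only on the outputs,
they cannot be at rest while this rate is nonzero. One scalar identity therefore replaces
all four kernel arguments. The proof uses the chain rule, the definition of an orthogonal
projection, and one of the equations that define the pseudoinverse. It needs no lemma, no
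matrix factorization, and no distinction between ranks or between values of the
deformation parameter.

The proof is complete in section \ref{sec:adapted}. In sections \ref{sec:L2} and
\ref{sec:CE} we recover the full-rank consequences drawn in \cite{CE24} for the $L^{2}$
and cross-entropy losses. Section \ref{sec:appl} records two by-products of the argument.
Its ingredients are classical in least squares theory, and we credit them in section
\ref{sec:related}.

\section{Main results}

Let $f_{\ut}:\R^{M}\to\R^{Q}$ be a model with parameters $\ut\in\R^{K}$. Fix training
inputs $x_{1},\dots,x_{N}$, and collect the outputs in
\begin{align}
    \ux(\ut):=\big(f_{\ut}(x_{1})^{T},\dots,f_{\ut}(x_{N})^{T}\big)^{T}\in\R^{QN}.
\end{align}
The cost is $\cC(\ux(\ut))$. We assume only that $\ux:\R^{K}\to\R^{QN}$ and
$\cC:\R^{QN}\to\R$ are differentiable. This includes the setting of \cite{CE24}, where
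$\ux$ has Lipschitz derivatives. Write $D\in\R^{QN\times K}$ for the Jacobian of $\ux$ at
$\ut$, and put
\begin{align}
    g:=\nabla_{\ux}\cC(\ux(\ut)),\qquad G:=D^{T}D.
\end{align}
By the chain rule, $\nabla_{\ut}\cC=D^{T}g$, and a path $\ut(s)$ with velocity $V$
induces a path $\ux(s):=\ux(\ut(s))$ with velocity $DV$.

\medskip
\noindent\textbf{Notation}. The Moore--Penrose inverse of $G$ is $G^{+}$; the first of
its defining equations is $GG^{+}G=G$. The orthogonal projection onto $\ran(D)$ is $\cP$.
A vector is orthogonal to $\ran(D)$ exactly when $D^{T}$ annihilates it, so the
definition of $\cP$ reads:
\begin{align}
    \label{proj}
    \cP g\ \text{ is the unique }\ p\in\ran(D)\ \text{ with }\ D^{T}p=D^{T}g.
\end{align}

\subsection{Adapted gradient flow}
\label{sec:adapted}

The \emph{standard} and \emph{adapted} gradient flows in parameter space have the vector
fields
\begin{align}
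    V_{0}:=-\nabla_{\ut}\cC\qquad\text{and}\qquad V_{1}:=-G^{+}\nabla_{\ut}\cC.
\end{align}
In output space, the \emph{standard} and \emph{constrained Euclidean} gradient flows
are\footnote{In \cite{CE24}, $\cP$ is also written as the projection onto $\ran(DD^{T})$.
The two ranges agree: their orthogonal complements are $\ker(D^{T})$ and $\ker(DD^{T})$,
and $\langle v,DD^{T}v\rangle=|D^{T}v|^{2}$.}
\begin{align}
    \label{outflows}
    \partial_{s}\ux=-DD^{T}g\qquad\text{and}\qquad\partial_{s}\ux=-\cP g.
\end{align}
As in \cite{CE24}, fields in output space are evaluated along the underlying path
$\ut(s)$, and a singularity or equilibrium of a field is a point where it vanishes.

\begin{thm}[\cite{CE24}]
    \label{thm}
    The family $V_{\alpha}:=(1-\alpha)V_{0}+\alpha V_{1}$, $\alpha\in[0,1]$, which joins
    the standard and adapted fields, induces the family
    \begin{align}
        \label{push}
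        DV_{\alpha}=-(1-\alpha)\,DD^{T}g-\alpha\,\cP g,
    \end{align}
    which joins the two fields in \eqref{outflows}. Both families preserve equilibria:
    for all $\ut\in\R^{K}$ and all $\alpha\in[0,1]$,
    \begin{align}
        \label{zeros}
        \nabla_{\ut}\cC=0\iff V_{\alpha}=0\iff DV_{\alpha}=0.
    \end{align}
\end{thm}

\begin{proof}
    Write $\cP g=Dw$. Then $D^{T}g=Gw$ by \eqref{proj}, and so
    \begin{align*}
        D^{T}(-DV_{1})=GG^{+}Gw=Gw=D^{T}g.
    \end{align*}
    By the uniqueness in \eqref{proj}, $-DV_{1}=\cP g$, which gives \eqref{push}. Now
    take the inner product of \eqref{push} with $-g$:
    \begin{align}
        \label{diss}
        -\langle g,DV_{\alpha}\rangle=(1-\alpha)\,|D^{T}g|^{2}+\alpha\,|\cP g|^{2}.
    \end{align}
    If $DV_{\alpha}=0$, then at least one of $D^{T}g$ and $\cP g$ vanishes, hence so does
    $\nabla_{\ut}\cC=D^{T}g=D^{T}\cP g$. The remaining implications,
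    $\nabla_{\ut}\cC=0\Rightarrow V_{\alpha}=0\Rightarrow DV_{\alpha}=0$, hold by
    linearity.
\end{proof}

The left side of \eqref{diss} is the rate $-\partial_{s}\cC$ at which the flow of
$V_{\alpha}$ dissipates the cost. Geometrically, at a noncritical point $V_{0}$ and
$V_{1}$ both lie in the open half-space $\{v:\langle g,Dv\rangle<0\}$ of descent
directions. This half-space is convex and does not meet $\ker(D)$, so the segment between
them does not meet $\ker(D)$ either.

\begin{remark}
    The field $V_{\alpha}(\ut)$ is affine in $\alpha$, hence jointly continuous in
    $(\alpha,\ut)$ wherever $V_{0}$ and $V_{1}$ are continuous. No family with these
    endpoints can be continuous over a larger set of parameters, and $V_{1}$ itself may
    be discontinuous where the rank changes: for $\ux(\theta)=\theta^{2}/2$ on $\R$ and
    $\cC(x)=x$, it equals $-1/\theta$ at $\theta\neq0$. The theorem, here as in
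    \cite{CE24}, concerns vector fields. In the statements about trajectories below, a
    solution is assumed to be given.
\end{remark}

\subsection{Reparametrization for the \texorpdfstring{$L^{2}$}{L2} loss}
\label{sec:L2}

Let $\uy\in\R^{QN}$ be the vector of labels, and
\begin{align}
    \label{L2}
    \cC(\ux)=\frac{1}{2N}\,|\ux-\uy|^{2},\qquad\text{so that}\qquad
    g=\frac{1}{N}\,(\ux-\uy).
\end{align}
Linear interpolation now follows as in \cite{CE24}; we include the step for completeness.

\begin{prop}[\cite{CE24}]
    \label{prop:L2}
    Suppose that $\partial_{s}\ut=V_{1}$ and $\rk D=QN$ for all $s\geq0$. Then, in the
    time variable $t=1-e^{-s/N}$,
    \begin{align}
        \ux(s)=(1-t)\,\ux(0)+t\,\uy,
    \end{align}
    which tends to the global minimizer $\uy$ as $t\to1$.
\end{prop}

\begin{proof}
    Since $\cP=\Id$, equation \eqref{push} gives $\partial_{s}\ux=-(\ux-\uy)/N$. Hence
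    $\ux(s)-\uy=e^{-s/N}(\ux(0)-\uy)$.
\end{proof}

\subsection{Cross-entropy loss}
\label{sec:CE}

Let $\cC$ be the sum, over the training inputs, of the losses
\begin{align}
    \ell(z,y)=-\langle y,\log\sigma(z)\rangle=\log\sum_{j}e^{z_{j}}-\langle y,z\rangle,
    \qquad \sigma(z)_{j}:=\frac{e^{z_{j}}}{\sum_{i}e^{z_{i}}}.
\end{align}
Here $z\in\R^{Q}$ is the output for one input, its label $y$ is a probability vector, and
$\log$ acts on each component. Thus $\nabla_{z}\ell=\sigma(z)-y$, which is orthogonal to
$u:=(1,\dots,1)^{T}$. The next statement is obtained in \cite{CE24} from the rank and
sign of the Hessian of $\ell$. We argue directly, which also gives exponential
convergence.

\begin{prop}[cf.\ \cite{CE24}]
    Suppose that $\partial_{s}\ut=V_{1}$ and $\rk D=QN$ for all $s\geq0$. Then each
    output $z(s)$ stays in the hyperplane $H=z(0)+u^{\perp}$. If its label $y$ has
    positive components, then $z(s)$ converges exponentially to
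    \begin{align}
        z_{*}=\log y+\frac{1}{Q}\,\langle z(0)-\log y,\,u\rangle\,u,
    \end{align}
    the only global minimizer of $\ell(\cdot,y)$ that lies in $H$.
\end{prop}

\begin{proof}
    By \eqref{push}, $\partial_{s}z=y-\sigma(z)\perp u$, so $z(s)\in H$. Let all
    $y_{j}>0$. As $z_{*}\in H$, the vector $r:=z-z_{*}$ is orthogonal to $u$. The vector
    $d:=\log\sigma(z)-\log y$ differs from $r$ by a multiple of $u$, and therefore
    \begin{align}
        \tfrac12\,\partial_{s}|r|^{2}=-\langle d,\sigma(z)-y\rangle
        \leq-m|d|^{2}\leq-m|r|^{2}.
    \end{align}
    Here $m=m(s)>0$ is the least of the components of $\sigma(z)$ and $y$, and the first
    inequality is the mean value theorem for $\exp$. It follows that $z(s)$ is bounded,
    so $\inf_{s}m(s)>0$ and $r\to0$ exponentially.

    Finally, $\sigma(z_{*})=y$, and $-\log a\geq1-a$ gives, for every $z\in\R^{Q}$,
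    \begin{align}
        \ell(z,y)-\ell(z_{*},y)=-\sum_{j}y_{j}\log\frac{\sigma(z)_{j}}{y_{j}}
        \geq\sum_{j}\big(y_{j}-\sigma(z)_{j}\big)=0.
    \end{align}
    Equality holds exactly when $\sigma(z)=y$, that is, on the line $z_{*}+\R u$. This
    line meets $H$ only at $z_{*}$.
\end{proof}

\section{Applications}
\label{sec:appl}

\subsection{Other generalized inverses}
The proof of Theorem \ref{thm} is unchanged if $G^{+}$ is replaced by any matrix $G^{-}$
with $GG^{-}G=G$, symmetric or not. The proof in \cite{CE24} uses that
$(1-\alpha)\Id+\alpha G^{+}$ is positive definite for $\alpha<1$, and this can fail for
$G^{-}$. For example, if $D=(1\ \ 0)$ and $G^{-}=\operatorname{diag}(1,-1)$, then
$\frac12(\Id+G^{-})$ is singular, and yet \eqref{zeros} holds.

\subsection{Decay along the intermediate flows}
Identity \eqref{diss} also gives a convergence rate for each $\alpha>0$ that does not
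depend on the eigenvalues of the tangent kernel $DD^{T}$. The case $\alpha=1$ is in
\cite[Theorem 2.1]{chen23}.

\begin{coro}
    For the cost \eqref{L2}, suppose that $\partial_{s}\ut=V_{\alpha}$ and $\rk D=QN$ on
    $[0,S]$. Then $\cC(\ux(S))\leq e^{-2\alpha S/N}\,\cC(\ux(0))$.
\end{coro}

\begin{proof}
    With $\cP=\Id$, \eqref{diss} gives
    $\partial_{s}\cC\leq-\alpha|g|^{2}=-(2\alpha/N)\,\cC$.
\end{proof}

\section{Some related work}
\label{sec:related}

\subsection*{The projection formula}
The first step in the proof of Theorem \ref{thm}, namely $DG^{+}D^{T}g=\cP g$, is the
classical solution of the normal equations by a generalized inverse; see \cite{rao62}.
Van Oostrum, M\"uller and Ay \cite[Lemma 1 and Theorem 1]{OMA23} derive it for natural
gradients from $GG^{+}G=G$ alone, and our first step is in substance their computation.
A derivation for the Gauss--Newton flow through the singular value decomposition is given
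in \cite[Theorem 4.2]{BBC24}. These results concern the endpoint $\alpha=1$.

\subsection*{Descent directions}
In nonlinear least squares it is well known that the Gauss--Newton direction lowers the
cost at a rate given by the squared norm of the projected residual; see
\cite[Chapter 9]{bjorck96}. This is \eqref{diss} for $\alpha=1$ and the $L^{2}$ loss.
The family $V_{\alpha}$ is taken from \cite{CE24}. What we add is the observation that
its rate of descent, read in output space, closes the cycle of implications in
\eqref{zeros}, and so proves both halves of the theorem together.

\subsection*{Other interpolations}
Steps intermediate between steepest descent and Gauss--Newton underlie the
Levenberg--Marquardt method \cite{marquardt63} and Powell's dogleg method
\cite{powell70}. Cayci \cite{cayci24} studies the training of neural networks by the flow
with preconditioner $((1-\rho)G+\rho\Id)^{-1}$. The straight path of the outputs in
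Proposition \ref{prop:L2} also appears in the analysis of natural gradient descent by
Zhang, Martens and Grosse \cite{ZMG19}.

\end{document}
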